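# The Size of Deterministic Stochastic Tree Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** State-merging algorithms learn a stochastic tree language by building its canonical deterministic acceptor. We determine how large this acceptor can be when the examples are generated by a stochastic automaton or grammar with $n$ states. If it is finite, it has at most triply exponentially many states, whatever the real values of the probabilities. A family of grammars over a fixed alphabet shows that the three exponentials are needed. Both bounds also hold for unambiguous automata. For strings, the cost is doubly exponential. As a consequence, for rational probabilities, a triply exponential number of examples suffices for identification by state merging and is sometimes necessary.

**Keywords:** grammatical inference, stochastic grammars, tree automata, determinization, descriptional complexity

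## 1. Introduction

The cost of identifying a language depends on the representation that the learner has to find. Carrasco, Oncina and Calera-Rubio (2001) identify stochastic tree languages by merging subtrees with the same quotient, as Carrasco and Oncina (1999) had done for strings. Their purpose is to learn context-free grammars from structural examples. However, their method builds a deterministic acceptor, and its cost is expressed in terms of that acceptor. It remains to compare the acceptor with the grammar that produced the examples.

Without probabilities, the subset construction gives one exponential. With probabilities, the acceptor may be infinite. When it is finite, its states must record ratios of probabilities, and it is not clear that their number is bounded by any function of the number of nonterminals.

For weighted string automata over $\mathbb Q$, Bell and Smertnig (2021, 2023) characterized and decided the existence of a deterministic or unambiguous equivalent by means of the linear hull. Benalioua, Lhote and Reynier (2024) compute this hull in doubly exponential time and give a singly exponential lower bound. Guttenberg, Lhote, Shirmohammadi and Worrell (2026) decide both properties in polynomial space, extending Jecker, Mazowiecki and Purser (2024). For finite monoids of rational matrices, the size bound has recently dropped from two exponentials (Bumpus et al., 2020) to one (Ait El Manssour et al., 2026). For trees, determinization procedures are known under conditions such as the twins property (Büchse, May, & Vogler, 2010). We know of no earlier size bound for general stochastic tree automata.

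Write $\exp_2(x)=2^{2^x}$ and $\exp_3(x)=2^{\exp_2(x)}$. We prove that the worst-case size of the smallest deterministic automaton equivalent to an $n$-state stochastic automaton, when one exists, is

$$\exp_3\big(n^{\Theta(1)}\big)\ \text{ for trees},\qquad \exp_2\big(n^{\Theta(1)}\big)\ \text{ for strings}.$$

The same is true with "unambiguous" in place of "deterministic". The upper bounds make no arithmetic assumption on the probabilities. The lower bound for strings also shows that doubly exponential time is optimal for computing the linear hull.

Section 2 fixes the notation. Sections 3 and 4 contain two lemmas on contexts, from which Section 5 derives the upper bounds. Section 6 applies them to inference. The lower bounds are the examples of Section 7.

## 2. Stochastic tree automata

Fix a finite ranked alphabet $\Sigma$. Constants in $O(\cdot)$ may depend on it. A leaf has depth zero. Strings are the trees over alphabets of maximum arity one, and are read from the leaf to the root.

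A *context* is a tree with one leaf replaced by a hole. We write $ct$ for the result of filling the hole of $c$ with a tree or context $t$. The empty context is the hole alone.

A *weighted tree automaton* has a finite set $Q$ of states, a weight $p(f,q_1,\dots,q_k;q)$ for every symbol $f$ of arity $k$ and all $q_1,\dots,q_k,q\in Q$, and a row vector $\lambda$ of root weights. Weights may be complex. A *run* assigns a state to every node. Its weight is the product of the weights of its transitions and of its root, and it is *accepting* if this product is nonzero. The value $s(t)$ is the sum of the weights of all runs on $t$.

If $|Q|=n$, each symbol defines a multilinear map $\mu_f$ on $\mathbb C^n$. Trees evaluate to vectors $\mu(t)$, contexts evaluate to matrices $\mu(c)$, and

$$s(ct)=\lambda\,\mu(c)\,\mu(t). \tag{1}$$

The automaton is *stochastic* if its weights are nonnegative, the root weights add up to one, the weights of the transitions leading to each state add up to one, and $\sum_t s(t)=1$. A transition is then also written as a rule $q\to f(q_1,\dots,q_k)$. The derivation trees of a consistent stochastic context-free grammar, with the nonterminals erased, are generated in this way.

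An automaton is *deterministic* if, for all $f,q_1,\dots,q_k$, at most one $q$ gives a nonzero weight. It is *unambiguous* if each tree has at most one accepting run. We apply the same words to a language $s$ that has such an automaton. Deterministic automata are unambiguous.

An unambiguous automaton for a stochastic language can be made stochastic without adding states or transitions. First replace the weights by their absolute values and remove the states that occur in no accepting run. Then each $Z_q=\sum_t\mu(t)_q$ is positive. It is finite because $(\lambda\mu(d))_qZ_q\le1$ for every context $d$. Finally, multiply each transition weight by $Z_{q_1}\cdots Z_{q_k}/Z_q$ and each root weight by $Z_q$ (Abney, McAllester, & Pereira, 1999). We may therefore ignore normalization in our constructions.

Let $\rho(t)$ be the function $d\mapsto s(dt)$ on contexts. If $\rho(t)\ne0$, the line that it spans is the *quotient* of $t$. Carrasco et al. (2001) represent this line by its element of total mass one. By (1), the quotients span a space of dimension at most $n$, on which contexts act linearly by $M_c\rho(t)=\rho(ct)$.

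The language is deterministic if and only if it has finitely many quotients, and their number is then the least number of states (Carrasco et al., 2001; Borchardt, 2003). Indeed, trees that reach the same state have proportional functions $\rho$. Conversely, choose a tree $t_x$ for each quotient $x$. The *canonical acceptor* has root weights $s(t_x)$ and a transition of weight $w$ whenever $\rho(f(t_{x_1},\dots,t_{x_k}))=w\rho(t_x)\neq0$.

In Sections 3–6, $s$ is generated by a fixed stochastic automaton with $n$ states.

## 3. Iterated contexts

The *support* of a context $c$ is the Boolean matrix that marks the positive entries of $\mu(c)$. Since weights are nonnegative, the support of a product is the Boolean product of the supports. There are at most $2^{n^2}$ supports, and every context has a power whose support is idempotent.

Geometric behavior under iteration is the criterion used for strings by Jecker et al. (2024) and Guttenberg et al. (2026). In the stochastic case, the support tells us which power to take. The reason is the classical restriction on the poles of nonnegative rational series (Berstel, 1971).

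**Lemma 1.** *Let $s$ be unambiguous and let $c$ have idempotent support. For every context $d$ and tree $t$ there is $\theta\ge0$ such that*

$$s(dc^{k+1}t)=\theta\, s(dc^kt)\qquad\text{for all }k\ge n. \tag{2}$$

*If $s$ is deterministic, $\theta$ can be chosen independently of $d$.*

**Proof:** Put $a_k=s(dc^kt)$. Since its support is idempotent, $\mu(c)$ has a block triangular form in which each diagonal block is either strictly positive or a zero block of size one. Split paths according to the blocks that they visit. This expresses $\sum_ka_k\xi^k$ as a finite sum of products of series with nonnegative coefficients. By Perron's theorem, each factor is a polynomial or has a unique pole of least modulus, which is positive. Sums and products preserve this property, because nonnegative coefficients prevent cancellation at the least positive pole. Hence $a_k$ is eventually zero, or

$$a_k\sim Ck^e\theta^k\qquad (C,\theta>0). \tag{3}$$

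Suppose that (3) holds, and take an unambiguous automaton for $s$. Relate two of its states if a run of nonzero weight on $c$ has the first at the hole and the second at the root. Choose $p\geq1$ so that the $p$-th power of this relation is idempotent.

Fix $0\le j<p$. For large $k$, the accepting run on $dc^{pk}c^jt$ repeats a state $q$ at the boundaries between copies of $c^p$. By idempotency, there are runs of nonzero weight on $c^{p+j}t$ ending in $q$, on $c^p$ from $q$ to $q$, and on $dc^p$ from $q$ to acceptance. They combine into the unique accepting run for every $k\ge2$. Thus $(a_{pk+j})_{k\ge2}$ is geometric. Comparison with (3) gives $a_k=C\theta^k$ for all large $k$.

In either case, (2) holds for large $k$. The difference of its two sides has the form $z\mu(c)^kv$, and $\mu(c)$ is invertible on the image of $\mu(c)^n$. So the difference vanishes for all $k\ge n$.

If $s$ is deterministic, then $\rho(c^{k+p'}t)=\gamma\rho(c^kt)$ for some $k\ge n$, $p'\ge1$ and $\gamma$. For every $d$ whose sequence is not eventually zero, $\theta$ is the positive solution of $\theta^{p'}=\gamma$. For the other contexts $d$, any $\theta$ will do. □

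## 4. Removing contexts

Bumpus et al. (2020) shorten products in finite matrix semigroups by rewriting them. On a tree, rewriting a path can duplicate the subtrees attached to it. We therefore need a shortening that only deletes factors. The use of blocks of equal rank and of exterior powers is taken from their work and from Hrushovski, Ouaknine, Pouly and Worrell (2018).

Put $H=2^{n(n+1)^2}$.

**Lemma 2.** *Let a monoid $\mathcal C$ of contexts act by linear maps $M_c$ on a space $E$ of dimension at most $n$. Let $X$ be a set of lines such that every $M_c$ sends each line of $X$ to a line of $X$ or to zero. Suppose that*

$$M_c^{n+1}x\subseteq M_c^nx\quad\text{for all }x\in X\text{ and all }c\in\mathcal C\text{ with idempotent support.} \tag{4}$$

*If $c_1,\dots,c_H\in\mathcal C$ and $M_{c_1}\cdots M_{c_H}\ne0$, then the product of some proper subsequence has the same action on $X$.*

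**Proof:** Put $N=2^n$, $\Gamma=2^{n^2}$, $m=\Gamma N+1$ and $K=Nm$. Then $K^n\le H$.

*Blocks of equal rank.* Divide a factor of length $K^n$ into $K$ blocks of equal length. If some block has greater rank than the whole factor, repeat the division inside that block. The rank is initially positive, so it can increase at most $n-1$ times. We obtain consecutive nonempty blocks $B_1,\dots,B_K$ that all have the same rank $r\ge1$ as their product.

Write $B_i=L_iR_i$, with $L_i:\mathbb C^r\to E$ injective and $R_i:E\to\mathbb C^r$ surjective. Put $A_{ij}=R_iL_j$. Every $A_{i,i+1}$ is invertible. By the Cauchy–Binet formula, the matrix $(\det A_{ij})_{i,j}$ has rank at most $\binom nr<N$. Therefore, for every set $I\subseteq\{1,\dots,K-1\}$ of size $N$,

$$(\det A_{i,j+1})_{i,j\in I}\ \text{ is neither upper nor lower triangular,} \tag{5}$$

since this matrix is singular and has no zero on its diagonal.

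Apply (5) to $I=\{1,m+1,\dots,(N-1)m+1\}$. It gives $i>j$ with $A_{i,j+1}$ invertible. Keep only the blocks $j+1,\dots,i$ and renumber them $1,\dots,\ell$. Now $\ell\ge m$ and $A_{\ell,1}$ is invertible.

*A small group.* Let $W$ be the image of $B_1$, and let $X_W$ be the set of lines of $X$ inside $W$. A context $c\in\mathcal C$ with $M_cW=W$ maps $X_W$ injectively into itself. If its support is idempotent, (4) shows that it fixes every line of $X_W$. Since some power of $c$ has idempotent support, every such $c$ permutes $X_W$.

This permutation depends only on the support of $c$. Indeed, let $c'$ be another such context with the same support, and let $c^p$ have idempotent support. Then $c^{p-1}c'$ also has idempotent support. Both products induce the identity, so $c$ and $c'$ induce the same permutation. These permutations therefore form a group $G$ with $|G|\le\Gamma$.

*Deleting blocks.* For $1\le a\le\Gamma$, apply (5) to $I_a=\{(a-1)N+1,\dots,aN\}$. It gives $i<j$ in $I_a$ with $A_{i,j+1}$ invertible. Let *deletion $a$* remove the blocks $i+1,\dots,j$. In

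$$B_1\cdots B_\ell=L_1\,A_{12}A_{23}\cdots A_{\ell-1,\ell}\,R_\ell,$$

it replaces $A_{i,i+1}\cdots A_{j,j+1}$ by $A_{i,j+1}$. Different deletions affect disjoint factors.

For $S\subseteq\{1,\dots,\Gamma\}$, let $B_S=L_1A_SR_\ell$ be the product after the deletions in $S$. Both $A_S$ and $A_{\ell,1}$ are invertible, so $B_SW=W$. Hence

$$h_a=(B_{\{a\}}|_W)(B_\emptyset|_W)^{-1}$$

induces an element of $G$. In the coordinates given by $L_1$, it is the matrix $A_{\{a\}}A_\emptyset^{-1}$. This matrix has the form $PF'F^{-1}P^{-1}$, where deletion $a$ replaces $F$ by $F'$ and $P$ is the product to the left of $F$. Performing the deletions from right to left gives

$$B_{\{a+1,\dots,b\}}=h_{a+1}\cdots h_b\,B_\emptyset. \tag{6}$$

Two of the $\Gamma+1$ products $h_1\cdots h_a$, for $0\le a\le\Gamma$, induce the same element of $G$. So, for some $a<b$, the map $h_{a+1}\cdots h_b$ fixes every line of $X_W$. Since $B_\emptyset$ sends each line of $X$ to a line of $X_W$ or to zero, (6) proves the lemma. □

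## 5. Upper bounds

If the maximum arity is $k\ge2$, there are at most $(|\Sigma|+1)^{k^h}$ trees of depth less than $h$. For strings there are at most $(|\Sigma|+1)^h$. It is thus enough to represent every state by a tree of depth $2^{O(n^3)}$.

**Theorem 1.** *If $s$ is deterministic, every quotient is the quotient of a tree of depth less than $H$. The canonical acceptor has at most $\exp_3(O(n^3))$ states, and at most $\exp_2(O(n^3))$ in the case of strings.*

**Proof:** Let $X$ be the set of quotients, $E$ their span and $\mathcal C$ the monoid of all contexts. Lemma 1 gives (4). Take a tree $t$ with the fewest nodes among those with a given quotient. If its depth is at least $H$, then $t=c_1\cdots c_Ht_0$ with nonempty contexts $c_i$. Lemma 2 produces a smaller tree with the same quotient, a contradiction. □

Nonnegativity of the weights is essential. For $p\ge3$, the distribution on strings $a^k$ proportional to $2^{-k}(2+\cos(2\pi k/p))$ has a three-state automaton with signed real weights, but it has $p$ quotients.

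An unambiguous language may have infinitely many quotients. Following Guttenberg et al. (2026), we handle this by pairing a component of the reachable vectors with a component of the co-reachable ones. They use the components of the linear hulls. We use components defined by quadratic equations, because these can be counted: by the Bézout inequality, the common zeros in $\mathbb C^n$ of any family of polynomials of degree at most two form at most $2^n$ irreducible components (Heintz, 1983).

**Theorem 2.** *If $s$ is unambiguous, it is generated by an unambiguous stochastic automaton with at most $\exp_3(O(n^3))$ states, and at most $\exp_2(O(n^3))$ in the case of strings.*

**Proof:** Define the *closure* of a subset of $\mathbb C^n$ as the common zeros of all polynomials of degree at most two that vanish on it. A linear map that takes one set into another does the same for their closures. Let $Y$ be the closure of the vectors $\mu(t)$, and $Z$ that of the row vectors $\lambda\mu(d)$. Denote their irreducible components by $Y_i$ and $Z_j$. There are at most $4^n$ pairs $(i,j)$, which we call *sorts*.

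*Sorts of nodes.* Taking closures in one argument at a time gives $\mu_f(Y,\dots,Y)\subseteq Y$. A product of irreducible varieties is irreducible. So, for each $f,i_1,\dots,i_k$, we can fix an index $i$ with

$$\mu_f(Y_{i_1},\dots,Y_{i_k})\subseteq Y_i. \tag{7}$$

In the same way, for each $j$ and each position $a$, we can fix an index $j_a$ such that

$$z\,\mu_f(y_1,\dots,y_{a-1},\,\cdot\,,y_{a+1},\dots,y_k)\in Z_{j_a}\qquad(z\in Z_j,\ y_b\in Y_{i_b}). \tag{8}$$

Given a tree and an index $j$ at its root, these choices assign a sort to every node. First indices are computed upwards by (7), and second indices downwards by (8).

Let $E_{ij}$ be the span of $Y_i$, modulo the vectors in it that are annihilated by $Z_j$. By (7) and (8), $\mu_f$ induces a multilinear map

$$E_{i_1j_1}\times\dots\times E_{i_kj_k}\to E_{ij}. \tag{9}$$

For a tree $t$ whose root has first index $i$, let $[t]_j$ be the class of $\mu(t)$ in $E_{ij}$. Call a context a *loop* at $(i,j)$ if first index $i$ at the hole gives $i$ at the root, and second index $j$ at the root gives $j$ at the hole. The loops at $(i,j)$ form a monoid, which acts on $E_{ij}$ by maps $M_c$.

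*Loops satisfy (4).* Let $c$ be a loop with idempotent support, and put $a_k(z,y)=z\mu(c)^ky$. By Lemma 1,

$$a_ka_{k+2}=a_{k+1}^2\qquad(k\ge n) \tag{10}$$

whenever $z=\lambda\mu(d)$ and $y=\mu(t)$. This equation is quadratic in each of $z$ and $y$, so it holds on $Z\times Y$.

At any point of $Z\times Y$, either $a_{n+1}=0$, or (10) makes $(a_k)_{k\ge n}$ a geometric sequence of nonzero terms. In the second case its ratio is an eigenvalue of $\mu(c)$, by the Cayley–Hamilton theorem. Thus finitely many algebraic sets of the form $a_{n+1}=\theta a_n$ cover $Z_j\times Y_i$. By irreducibility, one of them contains it. Hence $M_c^{n+1}=\theta M_c^n$ on $E_{ij}$, and (4) holds with $X$ the set of all lines of $E_{ij}$.

*The automaton.* Take as states the triples $(i,j,x)$, where $x$ is a line of $E_{ij}$ spanned by some $[t]_j\ne0$. Consider a smallest tree $t$ giving a triple. If its depth were at least $4^nH$, some sort would occur $H+1$ times on one path. Then $t=dc_1\cdots c_Ht_0$, with nonempty loops at that sort. By Lemma 2, some of these loops could be deleted without changing the triple. So every state comes from a tree of depth less than $4^nH$ and an index $j$. This gives the stated number of states.

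Choose a vector on each line $x$. Whenever a map (9) sends chosen vectors to $w\ne0$ times a chosen vector, add the corresponding transition with weight $w$. Fix $j_0$ with $\lambda\in Z_{j_0}$. The root weight of $(i,j_0,x)$ is the value of $\lambda$ on the chosen vector, and all other root weights are zero.

In an accepting run, the sorts are determined by (7) and (8), and then the lines are determined by (9). So the automaton is unambiguous. If $[t]_{j_0}\ne0$, multilinearity shows that this run has weight $\lambda\mu(t)=s(t)$. Otherwise there is no accepting run, and $s(t)=0$. Normalization as in Section 2 completes the proof. □

## 6. Probabilistic inference

The algorithm of Carrasco et al. (2001) keeps a set of representative trees. In order of depth, it examines the subtrees $f(t_1,\dots,t_k)$ of the sample whose children are representatives. An equivalence test decides whether each candidate is merged with a representative or becomes a new one.

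We replace their statistical test by one that is simpler to analyze. Let $\hat s$ give the observed frequencies in $M$ independent examples. Declare $t$ and $t'$ equivalent if

$$|\hat s(dt)\hat s(d't')-\hat s(dt')\hat s(d't)|\le4M^{-1/4}\qquad\text{for all contexts }d,d'. \tag{11}$$

Only contexts that occur in the sample need to be checked.

**Theorem 3.** *Let $s$ be deterministic, and let all probabilities in its $n$-state generator be multiples of $1/D$, for an integer $D\geq2$. There is a threshold $M_0=D^{\exp_2(O(n^3))}$ such that, for $M>M_0$, the algorithm with test (11) finds the states and transitions of the canonical acceptor with probability at least $1-M^{-1/2}$.*

**Proof:** First suppose that the test is exact and that all trees with $\rho(t)\ne0$ are available. Replacing the children of a tree by their representatives preserves its quotient. By induction on depth, each quotient therefore receives a representative of least possible depth. By Theorem 1, all candidates have depth at most $H$. It suffices to show that all such trees occur as subtrees in the sample and that (11) is correct on them.

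The spans of the vectors $\mu(t)$ of bounded depth increase strictly until they stabilize, so trees of depth less than $n$ span them all. Use these trees as side branches and apply the same argument to row vectors. It shows that contexts of depth at most $2n$ span all the $\lambda\mu(d)$. Such contexts therefore witness $\rho(t)\ne0$, and they witness distinct quotients by a nonzero $2\times2$ minor.

Let $J=\exp_2(O(n^3))$ be an integer greater than the number of nodes in any tree of depth at most $H+2n$. The probabilities of these trees are multiples of $D^{-J}$. Their nonzero minors have absolute value at least $D^{-2J}$. Put $M_0=(8D^{2J})^4$ and $\eta=M^{-1/4}$.

The expectation of $\sum_t(\hat s(t)-s(t))^2$ is at most $1/M$. By Markov's inequality, with probability at least $1-M^{-1/2}$ we have $|\hat s(t)-s(t)|\le\eta$ for all $t$. Every minor is then estimated within $4\eta$. Since $8\eta<D^{-2J}$, all required subtrees occur and all required tests are correct. □

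## 7. Two examples

In this section $n\ge3$ is a parameter, $m=n+1$ and $\varepsilon=1/(4m)$. In both examples a quotient records a sum of reciprocals of integers. A counter bounds the number of terms, which keeps the language deterministic. The bound is nevertheless large enough for the sum to encode a very large set of primes.

The counter uses words over the labels $1,\dots,m$. Call such a word *$\ell$-safe* if none of its labels equals the maximum of $\ell$ and the preceding labels. Call a position with label $i$ *live* if the rest of the word is $i$-safe. Equivalently, in every factor that starts at this position, the largest label occurs only once.

**Lemma 3.** *A word over $1,\dots,m$ has at most $2^m-1$ live positions. All $2^i-1$ positions of the ruler word $z_i$ are live, where $z_0$ is empty and $z_i=z_{i-1}\,i\,z_{i-1}$.*

**Proof:** If $m$ occurs at least twice, no position up to and including its penultimate occurrence is live. Discard these positions. What remains has at most one $m$, with words over $1,\dots,m-1$ on either side. Induction gives the bound $2(2^{m-1}-1)+1$. In $z_i$, any two equal labels are separated by a larger one. □

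On trees, the counter runs along every path, so the number of terms can be doubly exponential. This is also the order of the largest finite ambiguity of a tree automaton (Seidl, 1989).

**Theorem 4.** *There is a stochastic tree automaton with $7n+9$ states, over a fixed alphabet of maximum arity two, whose language is deterministic and requires at least $\exp_3(n-1)$ states in every unambiguous weighted automaton. Its probabilities are multiples of $1/(4n+4)$, and its trees have expected size $O(2^n)$.*

**Proof:** The alphabet has leaves $0,1,2$, a unary symbol $a$ and binary symbols $b,g$. We abbreviate $b(a^i(0),g(t,t'))$ to $b_i(t,t')$, and regard it as one node with label $i$. The start state is $B$. The rules, with their probabilities in parentheses, are

$$
\begin{aligned}
U_0&\to0\ (\tfrac12)\mid1\ (\tfrac12), & U_{j+1}&\to g(U_j,U_j)\ (1),\\
P_0&\to0\ (\tfrac14)\mid1\ (\tfrac14)\mid2\ (\tfrac12), & P_{j+1}&\to g(P_j,P_j)\ (1),\\
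V_0&\to1\ (1), & V_{j+1}&\to g(V_j,U_j)\ (\tfrac12)\mid g(P_j,V_j)\ (\tfrac12)
\end{aligned}
$$

for $0\le j<n$, and

$$
\begin{aligned}
C_\ell&\to b_i(C_{\max(i,\ell)},C_{\max(i,\ell)})\ (\varepsilon)\ \text{ for }i\ne\ell, & C_\ell&\to a(V_n)\ (1-n\varepsilon),\\
B&\to b_i(B,C_i)\ (\varepsilon)\mid b_i(C_i,B)\ (\varepsilon), & B&\to a(U_n)\ (\tfrac12)
\end{aligned}
$$

for $1\le i,\ell\le m$. Expanding the abbreviation takes $m+1$ states for the trees $a^i(0)$ and $2m$ states for the nodes $g$. The total is $7m+2=7n+9$.

In expectation, a state $C_\ell$ has fewer than $1/2$ children of type $C$, and $B$ has $1/2$ a child of each of the types $B$ and $C$. The expected number of these states in a derivation is therefore bounded by a constant. So derivations terminate with probability one, and the expected size is $O(2^n)$.

Write $q(t)$ for the probability that state $q$ generates $t$.

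*Numerals.* Let $u$ be a complete $g$-tree of depth $j\le n$ with leaves $x_1,\dots,x_{2^j}\in\{0,1\}$. Since $P_j(u)/U_j(u)=2^{-2^j}$, induction gives

$$\frac{V_j(u)}{U_j(u)}=2^{1-j}\sum_{h=1}^{2^j}x_h2^{1-h}. \tag{12}$$

For $j=n$, this ratio is a positive constant times the integer written in binary on the leaves. Every nonnegative integer below $2^{2^n}$ has such a numeral.

*The language is deterministic.* A *site* is a tree $a(u)$, where $u$ is a complete $g$-tree of depth $n$ with leaves in $\{0,1,2\}$. For a site $e=a(u)$, put $\psi(e)=(1-n\varepsilon)V_n(u)$ and $\varphi(e)=U_n(u)/2$. A *main tree* is built from sites by the operations $b_i$.

Every generated tree is a main tree. Apart from finitely many trees, all subtrees of main trees are main trees or have the form $g(t,t')$ with $t,t'$ main. It is thus enough to show that the vectors $\mu(t)$ of main trees lie on finitely many lines. Only their coordinates $C_\ell$ and $B$ can be nonzero.

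Call a main tree $\ell$-safe if the labels on every path from its root to a site form an $\ell$-safe word. Call an occurrence $e$ of a site *active* if, at every node $b_i$ above $e$, the child that does not contain $e$ is $i$-safe. For a main tree with $k$ nodes of the form $b_i$, the rules give

$$C_\ell(t)=\varepsilon^k\,\chi_\ell(t)\prod_e\psi(e),\qquad B(t)=\varepsilon^k\sum_{e\text{ active}}\varphi(e)\prod_{e'\ne e}\psi(e'), \tag{13}$$

where $\chi_\ell(t)$ is $1$ if $t$ is $\ell$-safe and $0$ otherwise.

Suppose that both children of a node $b_i$ contain active sites. Then both children are $i$-safe, so the node is live on every path through it. By Lemma 3, a path contains at most $2^m-1$ such nodes. Hence there are at most $2^{2^m-1}$ active sites.

If some $\psi(e)$ is zero, $\mu(t)$ lies on the $B$ axis. Otherwise it is proportional to $(\chi_1(t),\dots,\chi_m(t),y(t))$, where

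$$y(t)=\sum_{e\text{ active}}\frac{\varphi(e)}{\psi(e)}.$$

This is a sum of boundedly many terms from a finite set. So there are finitely many quotients.

*Many values of $y$.* Take the complete binary tree in which the labels on every path spell $z_n$. It has $L=2^{2^n-1}$ sites. They are all active by Lemma 3, and the tree is $m$-safe.

There are at most $L$ primes below $2L=2^{2^n}$. For a set $R$ of these primes, form $t_R$ by putting the numerals of the elements of $R$ at distinct sites, and the numeral of $1$ at all other sites. By (12),

$$y(t_R)=\kappa\Big(L-|R|+\sum_{p\in R}\frac1p\Big)$$

for a constant $\kappa>0$. The reduced denominator of the expression in parentheses is $\prod_{p\in R}p$, so these values are distinct.

Chebyshev's estimate $2^L\le\binom{2L}{L}\le(2L)^{\pi(2L)}$ gives $\pi(2L)\ge2^{2^n-n-1}\ge\exp_2(n-1)$. There are thus at least $\exp_3(n-1)$ sets $R$.

*Each value needs its own state.* Put $y_R=y(t_R)$. The rules for $B$ give

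$$s(b_m(t_R,t_{R'}))=\varepsilon\,C_m(t_R)\,C_m(t_{R'})\,(y_R+y_{R'})>0. \tag{14}$$

Take any unambiguous automaton for $s$. Let $q_R$ be the state at the left copy of $t_R$ in the accepting run on $b_m(t_R,t_R)$. If $q_R=q_{R'}$, exchanging the runs on the left copies gives the accepting runs on $b_m(t_{R'},t_R)$ and $b_m(t_R,t_{R'})$. The exchange preserves the product of the two weights. By (14),

$$(y_R+y_{R'})^2=4y_Ry_{R'}.$$

So $y_R=y_{R'}$, and hence $R=R'$. □

**Corollary 1.** *Consider any learner that represents its states by distinct subtrees of the sample. With $M$ examples from the language of Theorem 4, it finds the structure of the canonical acceptor with probability $O(2^nM/\exp_3(n-1))$.*

**Proof:** Success requires at least $\exp_3(n-1)$ nodes in the sample, whose expected number of nodes is $O(2^nM)$. Apply Markov's inequality. □

The construction for strings keeps a single path of the counter.

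**Theorem 5.** *There is a stochastic string automaton with $O(n^2)$ states, over a fixed alphabet and with rational probabilities of $O(n)$ bits, whose language is deterministic and requires at least $2^{2^{n-1}/n}$ states in every unambiguous weighted automaton.*

**Proof:** Identify strings of $n$ bits with integers $0\le x<2^n$. Put

$$\varphi(x)=2^{-n},\qquad \psi(x)=\frac{x}{2^{n-1}(2^n-1)}.$$

Each distribution is generated with $O(n)$ states. For $\psi$, choose the position of value $2^j$ with probability $2^j/(2^n-1)$, write $1$ there and write fair bits elsewhere.

A *block* with label $i$ is a string $a^ix$. With start state $B$ and end symbol $\bot$, take the rules

$$
\begin{aligned}
C_\ell&\to a^ix\,C_{\max(i,\ell)}\ (\varepsilon\psi(x))\ \text{ for }i\ne\ell, & C_\ell&\to\bot\ (1-n\varepsilon),\\
B&\to a^ix\,B\ (\varepsilon\psi(x))\mid a^ix\,C_i\ (\varepsilon\varphi(x)), & B&\to\bot\ (\tfrac12).
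\end{aligned}
$$

Generating blocks letter by letter takes $O(n)$ states for each left-hand side and for each continuation, so $O(n^2)$ states in all. Derivations terminate with probability one.

Consider a sequence of blocks followed by $\bot$. If some numeral is zero, all coordinates $C_\ell$ vanish. Otherwise the coordinates $(C_1,\dots,C_m,B)$ are proportional to

$$\Big(\chi_1,\dots,\chi_m,\ y_0+\kappa\sum_{\text{live blocks}}\frac1x\Big).$$

Here $\chi_\ell$ indicates whether the word of labels is $\ell$-safe, and $y_0,\kappa$ are positive constants. By Lemma 3, there are finitely many such vectors. They determine the quotients at block boundaries. Every other quotient is obtained from one of these by prefixing part of a block. So the language is deterministic.

For a set $R$ of primes below $2^n$, let $u_R$ be a sequence of blocks with labels $z_n$, whose numerals are the elements of $R$ followed by ones. Let $v$ be the block with label $m$ and numeral $1$. All blocks of $u_Rvu_{R'}$ are live. Hence

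$$s(u_Rvu_{R'}\bot)=w_Rw_{R'}(y_R+y_{R'}),\qquad y_R=\frac{y_0+\kappa}{2}+\kappa\sum_{x\text{ in }u_R}\frac1x,$$

with positive numbers $w_R$. The $y_R$ are distinct, as before. The exchange argument of Theorem 4 gives at least $2^{\pi(2^n)}\ge2^{2^{n-1}/n}$ states. □

For a deterministic string language, the linear hull of a minimal weighted automaton is the union of its quotient lines. Theorem 5 therefore gives inputs of polynomial size whose hulls have doubly exponentially many components. This matches the order of the upper bound of Benalioua et al. (2024).

## 8. Conclusions

Making a stochastic automaton deterministic or unambiguous, when this is possible, costs three exponentials for trees and two for strings in the worst case. The same three exponentials govern the number of examples needed to identify a grammar by merging subtrees. This gives a reason to learn linear representations (Denis & Habrard, 2007) even when the target is known to be deterministic.

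The innermost exponent is not determined. It lies between $\Omega(n)$ and $O(n^3)$ for trees, and between $\Omega(\sqrt n)$ and $O(n^3)$ for strings over a fixed alphabet. The lower bounds concern exact identification and do not exclude much smaller approximations in relative entropy.

## References

Abney, S., McAllester, D., & Pereira, F. (1999). Relating probabilistic grammars and automata. In *Proceedings of ACL 1999*.

Ait El Manssour, R., Guttenberg, R., Lhote, N., Shirmohammadi, M., & Worrell, J. (2026). Revisiting finiteness of matrix monoids. In *Proceedings of ICALP 2026*. arXiv:2611.26143.

Bell, J., & Smertnig, D. (2021). Noncommutative rational Pólya series. *Selecta Mathematica, 27*.

Bell, J., & Smertnig, D. (2023). Computing the linear hull: Deciding Deterministic? and Unambiguous? for weighted automata over fields. In *Proceedings of LICS 2023*.

Benalioua, Y. I., Lhote, N., & Reynier, P.-A. (2024). Minimizing cost register automata over a field. In *Proceedings of MFCS 2024*. arXiv:2307.13505.

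Berstel, J. (1971). Sur les pôles et le quotient de Hadamard de séries N-rationnelles. *Comptes Rendus de l'Académie des Sciences de Paris, 272*.

Borchardt, B. (2003). The Myhill-Nerode theorem for recognizable tree series. In *Proceedings of DLT 2003*.

Büchse, M., May, J., & Vogler, H. (2010). Determinization of weighted tree automata using factorizations. *Journal of Automata, Languages and Combinatorics, 15*.

Bumpus, G., Haase, C., Kiefer, S., Stoienescu, P.-I., & Tanner, J. (2020). On the size of finite rational matrix semigroups. In *Proceedings of ICALP 2020*.

Carrasco, R. C., & Oncina, J. (1999). Learning deterministic regular grammars from stochastic samples in polynomial time. *RAIRO (Theoretical Informatics and Applications), 33:1*, 1–20.

Carrasco, R. C., Oncina, J., & Calera-Rubio, J. (2001). Stochastic inference of regular tree languages. *Machine Learning, 44*, 185–197.

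Denis, F., & Habrard, A. (2007). Learning rational stochastic tree languages. In *Proceedings of ALT 2007*.

Guttenberg, R., Lhote, N., Shirmohammadi, M., & Worrell, J. (2026). Deciding determinizability and unambiguizability of $\mathbb Q$-weighted automata in polynomial space. arXiv:2612.22120.

Heintz, J. (1983). Definability and fast quantifier elimination in algebraically closed fields. *Theoretical Computer Science, 24*, 239–277.

Hrushovski, E., Ouaknine, J., Pouly, A., & Worrell, J. (2018). Polynomial invariants for affine programs. In *Proceedings of LICS 2018*.

Jecker, I., Mazowiecki, F., & Purser, D. (2024). Determinisation and unambiguisation of polynomially-ambiguous rational weighted automata. In *Proceedings of LICS 2024*. arXiv:2310.02204.

Seidl, H. (1989). On the finite degree of ambiguity of finite tree automata. *Acta Informatica, 26*, 527–542.
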